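# FICTITIOUS SOLUTIONS OF THE PENALTY METHOD ON PLANE CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## Introduction

Courant's penalty method replaces a constrained problem by a sequence of unconstrained ones. Beltrami [1] used it, with a separate penalty constant for each constraint, to derive the multiplier rules, and he showed on two cusped examples that it can locate a minimum at which those rules are false. He also noted that inconsistent constraints produce "fictitious solutions", in contrast with "properly formulated problems". A computation, however, finds only local minima of the penalized functions, and these can converge to a feasible point which solves nothing. It is natural to blame the constraint functions and look for better ones. In this paper we ask whether better ones exist: can a given feasible set be properly formulated? We give a complete answer for a plane convex set with interior, near a given boundary point, when the constraints are real analytic functions of the original variables.

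In section 2 we state the result, which depends only on the two boundary arcs at the point. If one arc has unbounded curvature, then every analytic description produces fictitious solutions for an open set of objectives, however the penalty constants grow. If both have bounded curvature, a suitable description avoids them when the constants grow at comparable rates. They can be avoided for arbitrary rates exactly when, in addition, both arcs have odd multiplicity. Section 3 contains a lemma on signs. In section 4 we prove the negative assertions and extend the first of them to $\ell_p$ balls, $1<p<2$, in every dimension $d\ge2$. The good descriptions are constructed in sections 5 and 6.

Earlier positive results impose a condition on a given description. Lasserre [2, 3] treats convex sets with non-convex constraints whose active gradients do not vanish. Cone continuity [4] guarantees that feasible limits are Kuhn-Tucker points, and the error bound condition characterizes boundedness of augmented Lagrangian multipliers [5]. When an arc has multiplicity greater than one, no analytic description satisfies Lasserre's condition or the error bound (see section 4). For polynomial constraints, regularity can be restored by a perturbation [6], but this changes the set. Non-stationary limits of local minima are known for particular formulations, for instance with complementarity constraints [7], and so is the non-convexity of small level curves near a singular point [8]. The nearest question I know of is that of Levin, Kileel and Boumal [9], who study which parametrizations of a set preserve stationarity. I have not found an earlier result which decides the behavior of the penalty method over all analytic descriptions of a set.

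## 2. Fictitious Solutions

Let $Z\subset E^2$ be closed and convex, with non-empty interior and with the origin on its boundary. Let $N$ be its cone of outer normals at the origin. A *description* of $Z$ is a finite family $g_1,\dots,g_m$ of real analytic functions, none identically zero, such that $Z=\{z\mid g_j(z)\le0\text{ for all }j\}$ near the origin. We assume that a description exists. For a $C^1$ objective $f$ and a diagonal matrix $K$ with entries $k_j>0$, put
$$f_K=f+\tfrac12\sum_j k_j(g_j^+)^2,\qquad g_j^+=\max(g_j,0).$$
A *schedule* is a sequence $K_n$ all of whose diagonal entries tend to infinity. It is *balanced* if the ratios of these entries remain bounded.

The origin is a *fictitious solution*, for a given objective and schedule, if $f_{K_n}$ has local minima $z_n\to0$ although $-\nabla f(0)\notin N$. The limit is then feasible but admits a feasible direction of strict descent.

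A description is *proper* for a schedule if, for every $C^1$ objective, the relations $z_n\to0$ and $\nabla f_{K_n}(z_n)\to0$ imply $-\nabla f(0)\in N$. For convex $f$ the origin is then a true minimum on $Z$.

Near the origin the boundary of $Z$ consists of two semianalytic arcs. The *frame* of an arc is the orthonormal system $z=(x,y)$ in which the arc is tangent to the positive $x$ axis and $Z\subset\{y\ge0\}$. In its frame the arc is given by a convergent Puiseux series
$$y=\varphi(x)=\sum_{j>b}c_jx^{j/b},\qquad x\ge0.$$
The least possible $b$ is the *multiplicity* of the arc. Its curvature is bounded if and only if $\varphi=O(x^2)$.

**Theorem 1** Exactly one of the following cases occurs.

I. *Some arc has unbounded curvature.* Then for every description there is a non-empty open cone such that, whenever $\nabla f(0)$ lies in it, the origin is a fictitious solution for every schedule.

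II. *Both arcs have bounded curvature and some arc has even multiplicity.* Then there is a non-empty open cone such that, for every description and every $f$ with $\nabla f(0)$ in the cone, the origin is a fictitious solution for some schedule. However, some description is proper for all balanced schedules.

III. *Both arcs have bounded curvature and odd multiplicity.* Then some description is proper for all schedules.

For an instance of case I, minimize $f=y-x$ subject to $g=x^4-y^3\le0$. The feasible set $y\ge|x|^{4/3}$ is convex with $C^1$ boundary, and the minimum is at $(27/64,\,81/256)$. With $\lambda=kg^+$, the stationary points of $f_k$ satisfy $4\lambda x^3=3\lambda y^2=1$, that is,
$$y=\pm(4x^3/3)^{1/2},\qquad 4kx^7\bigl(1\mp(64x/27)^{1/2}\bigr)=1.$$
For each $k>0$ there is exactly one solution with $y<0$. It is a strict local minimum, since the Hessian is $k\nabla g\nabla g^T+\lambda\,\mathrm{diag}(12x^2,-6y)$. For $k\le100$ there is no other stationary point. If we follow this minimum as $k$ increases, then $x\sim(4k)^{-1/7}$ and we arrive at the origin. By theorem 1, every other description has the same defect for an open set of linear objectives.

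All three cases occur for the discs $|\xi_1|^p+|\xi_2|^p\le1$, where $p=a/b>1$ is in lowest terms. At a boundary point on an axis, both arcs are $\varphi=1-(1-x^p)^{1/p}$ and have multiplicity $b$. With $Y=1-(1-y)^p$, the functions $-Y$ and $\pm x^a-Y^b$ form a description. Thus case I holds for $p<2$, case II for $p>2$ with $b$ even, and case III for $p\ge2$ with $b$ odd.

Analyticity is essential. Every closed convex set is the zero set of a non-negative convex $C^\infty$ function [10], and such a constraint produces no fictitious solutions.

Besides Puiseux's theorem we use two standard facts [11, 12]. The first is curve selection: a point in the closure of a semianalytic set is the end point of an analytic arc in that set. The second is the Łojasiewicz inequality: if a continuous subanalytic function $u\ge0$ on a compact subanalytic set vanishes at most at the origin, then $u(z)\ge|z|^L$ near the origin for some $L$.

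## 3. A Lemma Concerning Signs

The mere existence of a description restricts the Puiseux coefficients of the boundary. Our first lemma is a concrete form of the easy half of Bröcker's fan criterion for basic sets [13]. All arcs are considered near the origin only.

**Lemma 1** Let $\chi(\tau)$ be a real convergent power series with $\chi(0)=0$, let $q$ be a positive integer, and let $\theta>0$ be irrational. Consider the four arcs
$$(x,y)=(\tau^q,\ \chi(\tau)\pm|\tau|^\theta),\qquad \tau>0\ \text{ or }\ \tau<0.$$
Each lies either in $Z$ or outside $Z$, and it is impossible that exactly one lies outside.

**Proof** Expand $g_j(\tau^q,\chi(\tau)+v)$ in powers of $\tau$ and $v$. When $|v|=|\tau|^\theta$ the monomials have distinct orders, so a single one determines the sign on all four arcs. A monomial is positive on none, two or four of them. ∎

Now fix a boundary arc and its frame. For some $\kappa>0$, a point near the origin with $x>0$ and $y\le\kappa x$ lies in $Z$ if and only if $y\ge\varphi(x)$. On the side $x<0$ there are two possibilities. If the origin is a corner, then $y\ge\kappa|x|$ on that part of $Z$. Otherwise that part is $\{y\ge\tilde\varphi(|x|)\}$, where $\tilde\varphi$ is the series of the other arc. A series in $x^{1/q}$ with $q$ odd is always extended to $x<0$ by taking the real root.

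**Lemma 2** Let $\psi=o(x)$ be a real convergent series in $x^{1/q}$. If $\psi\neq\varphi$, write $\varphi-\psi=cx^e+o(x^e)$ for $x>0$, with $c\ne0$.

(a) If $qe$ has even denominator, then $c>0$.

(b) Let $q$ be odd. If $e$ has even denominator, then $y\ge\psi(x)-|x|^{e+\varepsilon}$ on $Z\cap\{x<0\}$ for some $\varepsilon>0$. If $\psi=\varphi$, then $y\ge\psi(x)$ there.

(c) If $b$ is even, the series $\varphi^*=\sum(-1)^jc_jx^{j/b}$ satisfies $\varphi^*<\varphi$ for small $x>0$.

**Proof** (a) Let $q'$ be $q$ times the denominator of $qe$, and put $x=\tau^{q'}$. Then $\psi$ is even in $\tau$, and $x^e=\tau^a$ for $\tau>0$, with $a$ odd. Apply lemma 1 with exponent $q'$ to $\chi=\psi+c\tau^a$, taking $\theta$ slightly larger than $a$. All four arcs lie in $x>0$. For $\tau>0$ we have $y-\varphi\sim\pm\tau^\theta$, and for $\tau<0$ we have $y-\varphi\sim-2cx^e$. If $c<0$, exactly one arc lies outside $Z$.

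(b) At a corner there is nothing to prove. Otherwise, failure of the assertion means that $\tilde\varphi(|x|)-\psi(x)\sim\tilde c|x|^{\tilde e}$ for $x<0$, with $\tilde c<0$ and $\tilde e\le e$. Here $e=\infty$ if $\psi=\varphi$. The case $\tilde e=e$ contradicts (a) for the other arc. If $\tilde e<e$, apply lemma 1 to $\chi(\tau)=\psi(\tau^q)$ with $q\tilde e<\theta<qe$. Both arcs with $\tau<0$ lie in $Z$, and just one of the other two does. This is again impossible.

(c) Apply (a) with $q=b/2$ and $\psi=(\varphi+\varphi^*)/2$. This series differs from $\varphi$ because $b$ is minimal. ∎

## 4. A Trapping Argument

Fix an arc and its frame. Let $f(0)=0$, and let $\nabla f(0)$ be a positive multiple of $(-\eta,1)$ with $\eta>0$. Then $f$ decreases to first order along the arc, so $-\nabla f(0)\notin N$.

Let $\gamma$ be continuous, with $\gamma(0)=0$ and $\gamma<\varphi$ for small $x>0$, and let $\Gamma$ be its graph over $x>0$. For a small closed disc $B$ about the origin define the compact set
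$$T=\{z\in B\mid f(z)\le0\}\setminus\{x>0,\ y>\gamma(x)\}.$$

**Lemma 3** Let $z_n$ minimize $f_{K_n}$ on $T$. If $f_{K_n}(z_n)<0$ and $z_n\notin\Gamma$ for all $n$, then the origin is a fictitious solution for the schedule $K_n$.

**Proof** On the quadrant $x\le0$, $y\ge0$ of $B$ we have $f>0$ except at the origin. The rest of $Z$ lies in the region removed from $T$. Hence $T\cap Z=\{0\}$. The penalty terms at $z_n$ are bounded by $\max_B|f|$, so all limit points of $z_n$ are feasible and $z_n\to0$. Since $f(z_n)<0$, the point $z_n$ is not on the half-axis $x=0$, $y\ge0$. It is therefore interior to $T$ for large $n$, and so is a local minimum of $f_{K_n}$. ∎

**Proof of theorem 1, case I** Choose an arc with $\varphi(x)/x^2\to\infty$. Write
$$g_j(x,wx^2)=x^{a_j}\bigl(P_j(w)+x\,r_j(x,w)\bigr),\tag{1}$$
where $P_j$ is a non-zero polynomial and $r_j$ is analytic near the line $x=0$. Fix $w$ so large that every $P_j(w)\ne0$, and that $P_j(w)P_j'(w)>0$ whenever $P_j$ is not constant. We may take $\gamma=wx^2$, because every parabola lies below $\varphi$.

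The constraints violated on $\Gamma$ are those with $P_j(w)>0$, and the others are negative there. For a violated constraint $a_j\ge1$, since the origin is feasible. Differentiating (1), we find on $\Gamma$
$$\partial_xg_j=x^{a_j-1}\bigl(a_jP_j-2wP_j'+O(x)\bigr),\qquad \partial_yg_j=x^{a_j-2}\bigl(P_j'+x\,\partial_wr_j\bigr).$$
Let $v=(s,1)$. If $g_j$ is violated and $P_j$ is not constant, then $(\nabla g_j,v)\sim P_j'(w)x^{a_j-2}>0$ for every fixed $s$. If $g_j$ is violated and $P_j$ is constant, then
$$(\nabla g_j,v)=x^{a_j-1}\bigl(sa_jP_j+\partial_wr_j(0,w)+O(x)\bigr).$$
We can therefore fix $s>0$ so that $(\nabla g_j,v)>0$ on $\Gamma$, near the origin, for every violated constraint.

Let $0<\eta<1/s$. If $B$ is small, then $(\nabla f,v)>0$ on $B$, and hence $(\nabla f_K,v)>0$ on $\Gamma\cap B$ for every $K$. On $\Gamma$ we have $g_j^+=o(x)$, because $\Gamma$ is within $o(x)$ of $Z$. Thus $f_K$ takes negative values on $T$.

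As in lemma 3, the minima $z_n$ on $T$ tend to the origin for every schedule, and $f(z_n)<0$. If $z_n\in\Gamma$ with $n$ large, a short step in the direction $-v$ passes below $\Gamma$, stays in $T$ and lowers $f_{K_n}$. This is impossible, so lemma 3 applies. ∎

The same proof works for the non-smooth penalty $\sum k_jg_j^+$.

**Proof of theorem 1, first part of case II** Choose an arc with $b$ even, and let $\eta>0$ be arbitrary. Take $\gamma=\varphi-x^M$, where the integer $M$ exceeds the order of $\varphi-\varphi^*$ and the order of each non-zero series $g_j(x,\varphi(x))$. The constraints belonging to these non-zero series remain negative on $\Gamma$. Since $\Gamma$ is infeasible, some constraint, say $g_1$, vanishes on the arc and is positive on $\Gamma$.

The identity $g_1(t^b,\sum c_jt^j)=0$ persists for $t<0$, so $g_1$ also vanishes on the graph of $\varphi^*$. By lemma 2(c) and the choice of $M$, this graph lies below $\Gamma$.

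Put $k_j=n$ for $j\ne1$. On the graph of $\varphi^*$ the function $f_K$ does not depend on $k_1$, and it is negative for small $x>0$. Hence $\min_Tf_K\le-\delta_n<0$, with $\delta_n$ independent of $k_1$. The points of $\Gamma\cap B$ where $f\le-\delta_n$ form a compact set on which $g_1>0$. Choose $k_1\ge n$ so large that $f_K>0$ on that set. No minimum of $f_K$ on $T$ can then lie on $\Gamma$, and lemma 3 applies. ∎

Notice that for any $b>1$, a constraint which vanishes on the arc has zero gradient at the origin, since otherwise $\varphi$ would be analytic. On the graph of $\varphi-x^M$, with $M$ large, the violation is therefore $o(x^M)$, while the distance to $Z$ is asymptotic to $x^M$. So the error bound fails for every description, as was said in the introduction.

The argument for case I also tolerates parameters. Descriptions and fictitious solutions are defined in $E^d$ as in the plane.

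**Theorem 2** Let $1<p<2$ be rational and $d\ge2$. Let finitely many analytic inequalities describe the ball $\sum|\xi_i|^p\le1$ of $E^d$ in a neighborhood of a boundary point having exactly one zero coordinate. Then there is a non-empty open set of linear objectives, each of which has a fictitious solution in that neighborhood for every schedule.

**Proof** Let the zero coordinate be $\xi_1$. Use local analytic coordinates $x=\xi_1$, $y=1-\sum_{i\ge2}|\xi_i|^p$ and $u\in E^{d-2}$, so that the ball is $y\ge|x|^p$. In (1) the coefficients of $P_j$ are now analytic in $u$. Restrict $u$ to a small closed ball on which no leading coefficient vanishes. Then $w$ and $s$ can be chosen uniformly in $u$.

Let $a=(0,0,u_0)$, with $u_0$ interior to this small ball, and let $\nu=-\nabla y(a)$ be the outer normal at $a$. For $0<\eta<1/s$ put
$$f(\xi)=-(\nu,\xi-a)-\eta\xi_1.$$
Then $df=dy-\eta\,dx$ at $a$. By strict convexity, $f>0$ at all feasible points with $x\le0$ other than $a$. Lemma 3 and the proof of case I now apply near $a$, with $v=(s,1,0)$. As $u_0$ and $\eta$ vary, the positive multiples of $\nabla f$ fill an open set. ∎

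## 5. A Chain of Monotone Constraints

For the positive assertions we approach $Z$ from below by a succession of constraints. Each will be nearly monotone in $y$ on the region left by its predecessors.

Fix an arc with $\varphi=O(x^2)$ and its frame. Put $C=c_{2b}+1$ and $S=Z\cup\{y\ge Cx^2\}$. Near the origin, the part of $S$ with $x>0$ is $\{y\ge\varphi(x)\}$. Throughout this section $x$ is small and not zero.

**Lemma 4** There are polynomials $G_1,\dots,G_r$ in $y$, with coefficients analytic in $x$, such that near the origin:

(i) every $G_i\ge0$ on $S$;

(ii) some $G_i<0$ at each point with $x>0$ and $y<\varphi(x)$;

(iii) $\partial_yG_i>G_i$ wherever $G_i\le0$ and $G_1,\dots,G_{i-1}\ge0$.

If $b$ is odd, we may take $r=1$, with $G_1$ monic and all its complex roots $O(x^2)$. If $b$ is even, we may take every $G_i$ divisible by $x$.

**Proof** For $x=t^b$ and $\zeta^b=1$ let $\varphi_\zeta=\sum c_j\zeta^jt^j$. The polynomial $F=\prod_\zeta(y-\varphi_\zeta)$ has real coefficients analytic in $x$. The integer $b$ and the indices $j$ with $c_j\ne0$ have no common factor. Hence the $\varphi_\zeta$ are distinct, and if $\xi^b=\pm1$ with $\xi$ not real, then some $c_j\xi^j$ is not real. For odd $b$ the only real root of $F$ is therefore $\varphi$. For even $b$ the real roots are $\varphi$ and $\varphi^*$ when $x>0$, and there are none when $x<0$.

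*Successive approximation.* We approximate $\varphi$ term by term by roots of polynomials, in the manner of MacLane's key polynomials [14], but keeping the polynomials monotone.

A *stage* consists of a real polynomial $Q$ in $x,1/x,y$, a divisor $q$ of $b$, a real convergent series $\psi$ in $\tau=x^{1/q}$, and multiples $e,h$ of $1/q$, such that $\varphi-\psi=o(x^e)$ and
$$Q(x,\psi+x^ev)=x^h\,v\,U(\tau,v),\qquad A=U(0,0)>0,\tag{2}$$
with $U$ analytic at $(0,0)$. The first stage is $Q=y-c_{2b}x^2$, $\psi=c_{2b}x^2$, $q=1$, $e=h=2$.

If $\psi\ne\varphi$, write $\varphi-\psi\sim cx^{e'}$, so that $e'\ge e+1/b$. Let $q'$ be the least common multiple of $q$ and the denominator of $e'$. Put $h'=h+e'-e$ and $\sigma=x^{1/q'}$. Then (2) gives
$$Q(x,\psi+x^{e'}s)=x^{h'}\bigl(As+O(\sigma)\bigr).$$
Here $O(\sigma)$ denotes $\sigma$ times a function of $(\sigma,s)$ analytic near the line $\sigma=0$. Suppose we find a polynomial $Q'$ and a positive integer $J$ with
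$$Q'(x,\psi+x^{e'}s)=x^{Jh'}\bigl(A^J(s^J-c^J)+O(\sigma)\bigr),\qquad c^{J-1}>0.\tag{3}$$
The expression in parentheses has a simple analytic root $s(\sigma)$ with $s(0)=c$. Thus $Q'$, $q'$, $\psi'=\psi+x^{e'}s(\sigma)$ and the exponents $e'$, $Jh'$ form a new stage.

*Odd $b$.* Apply this process to $\varphi+x^{2k}$ in place of $\varphi$, where $k$ is a large integer, always taking
$$Q'=Q^b-(Ac)^bx^{bh'}.$$
After finitely many steps $\psi=\varphi+x^{2k}+o(x^{2k})$, so that $\psi>\varphi$ for both signs of $x$. Each $Q$ is monic and strictly increasing in $y$. Its only real root is $\psi$, which is simple by (2).

Give $x$ weight 1 and $y$ weight 2. By induction, $h\ge2\deg_yQ$ and every monomial of $Q$ has weight at least $2\deg_yQ$. Hence all roots of $Q$ are $O(x^2)$.

For large $k$ the conjugates $\psi_\zeta$ are distinct roots of $Q$. For $\zeta\ne1$ the imaginary parts of $\varphi_\zeta$ and $\psi_\zeta$ exceed $|x|^{k-1}$ in absolute value, while $\psi_\zeta-\varphi_\zeta=O(x^{2k})$. Put
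$$G_1=Q\prod_\zeta\frac{y-\varphi_\zeta}{y-\psi_\zeta}.$$
This is a monic polynomial with real analytic coefficients and roots $O(x^2)$. Its only real root is the simple root $\varphi$, so it has the sign of $y-\varphi$. This gives (ii) and, by lemma 2(b), also (i). For $y<\varphi$,
$$\frac{\partial_yG_1}{G_1}=\frac{\partial_yQ}{Q}+\Bigl(\frac1{y-\varphi}-\frac1{y-\psi}\Bigr)+O(x^2)<1,$$
because the first two terms are non-positive. Since $\partial_yG_1>0$ at $y=\varphi$, we obtain (iii).

*Even $b$.* We allow negative powers of $x$ for the moment. We build the list of the $G_i$ along with the stages, starting from the empty list. Let $D$ be the set where all listed polynomials are non-negative, and $D_x$ its section at $x$. We maintain the following conditions, for some $\kappa>0$ depending on the stage.

(α) The list satisfies (i) and (iii). For $x>0$, $D_x$ is an interval containing $[\psi-\kappa x^e,\infty)$, on which $Q$ and the listed polynomials increase strictly with $y$.

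(β) If $q$ is odd, the list is empty and $Q$ increases strictly with $y$ for both signs of $x$. If $q$ is even, then $Q\ge\kappa|x|^h$ on $D\cap\{x<0\}$.

Except for the last, each addition to the list has the form
$$G=Q^\mu+x^{2l},\qquad \mu\text{ odd and positive},\quad \omega=2l/\mu>h.\tag{4}$$
The available values of $\omega$ are dense in $(h,\infty)$. Such a $G$ increases wherever $Q$ does. By (2) it vanishes at a point below $\psi$, at distance $O(|x|^{e+\omega-h})$ from it, and $\partial_yG>0$ at that point. This proves (iii) for $x>0$, and also for $x<0$ if $q$ is odd. If $q$ is even, then $G>0$ on $D\cap\{x<0\}$. So (iii) always holds, and only (i) needs checking when $G$ is added.

There are three kinds of step.

*Step 1: $h'$ has odd denominator $M$.* Take $Q'=Q^M-(Ac)^Mx^{Mh'}$ and leave the list unchanged. Then (3) holds with $J=M$, and (α) persists. Since $h'-e'$ is a multiple of $1/q$, the integers $q$ and $q'$ have the same parity. Condition (β) persists too, in the even case because $h'>h$.

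*Step 2: $h'$ has even denominator $M$, and $c>0$.* Add (4) to the list, with $\omega$ slightly larger than $h'$. For $x>0$, (i) follows from $Q(x,\varphi)>0$ and monotonicity. For $x<0$ and $q$ even it follows from (β). If $q$ is odd, then $e'$ has even denominator. Lemma 2(b), monotonicity and (2) then give $Q\ge-O(|x|^{h'+\varepsilon})$ on $S\cap\{x<0\}$, so it suffices that $\omega<h'+\varepsilon$.

Now $G(x,\psi+x^{e'}s)=x^{\mu h'}((As)^\mu+O(\sigma))$. Hence
$$Q'=G^M-(Ac)^{\mu M}x^{\mu Mh'}$$
satisfies (3) with $J=\mu M$. It increases on the new $D_x$, where $G\ge0$. This interval contains $[\psi,\infty)$, and $c>0$, so (α) holds. Finally $q'$ is even and $\mu Mh'$ is an odd integer. Thus $Q'\ge(Ac)^J|x|^{Jh'}$ for $x<0$, which is (β).

*Step 3: $h'$ has even denominator, and $c<0$.* By lemma 2(a), $q'/q$ is odd. Hence $q$ is even. Let $2^\nu$ be the largest power of 2 dividing it.

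Consider the earlier step at which $q$ acquired the factor $2^\nu$. At that step the denominator of $h'$ was divisible by $2^\nu$, and the coefficient $c$ was positive by lemma 2(a). It was therefore a step of the second kind. Let $G$ be the polynomial added then. On our present points $y=\psi+x^{e'}s$, the variable $s$ of that step equals its coefficient $c$ plus $O(\sigma)$. Consequently
$$G(x,\psi+x^{e'}s)=x^\rho\bigl(A_0+O(\sigma)\bigr),$$
where $A_0>0$ and the denominator of $\rho$ is divisible by $2^\nu$.

Let $M$ be the odd part of $b$, so that $Mh'$ is a multiple of $2^{-\nu}$. Since $\rho$ has odd numerator, the additive group generated by 2 and $\rho$ contains $2^{-\nu}$. So $Mh'=2i+k\rho$ for some integers $i$ and $k$, and we may take $k\ge0$. Put
$$Q'=Q^M+|Ac|^MA_0^{-k}x^{2i}G^k$$
and leave the list unchanged. Since $c<0$, (3) holds with $J=M$. The added term is non-negative on $D$ and non-decreasing on $D_x$ for $x>0$. Hence (α) and (β) persist.

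*End of the construction.* Continue until $e$ exceeds the order of every $\varphi-\varphi_\zeta$ with $\zeta\ne1$. If we reach $\psi=\varphi$ earlier, we simply raise $e$ and $h$ by the same large integer. Now $q=b$, since otherwise some $\zeta\neq1$ would fix $\psi$ and give $\varphi-\varphi_\zeta=o(x^e)$. In particular $q$ is even.

Add (4) once more, with $\omega$ so close to $h$ that $Q(x,\varphi)=o(x^\omega)$. Then (i) holds by (α) and (β), and for $x>0$ the new interval $D_x$ begins at $\varphi-o(x^e)$.

Finally add $F$. It is positive for $x<0$ and, by lemma 2(c), for $x>0$ and $y>\varphi$. This gives (i). On the part of $D_x$ where $y\le\varphi$, the distance from $y$ to $\varphi$ is negligible compared with its distance to the other roots. Hence $\partial_yF>0$ there, which gives (ii) and (iii).

Multiplying the whole list by a high even power of $x$ completes the proof. ∎

## 6. Proper Descriptions

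Keeping the notation of section 5, put
$$g_0=-y,\qquad g_i=-(2Cx^2-y)^2\,G_i\quad(1\le i\le r).$$
These functions vanish at the origin. The squared factor does not change the set described. Its purpose is to turn the gradients toward the normal $(0,-1)$. Given $L$, we say that $g_i$ is *covered* at $z$ if $g_j(z)\ge|z|^L$ for some $j<i$.

**Lemma 5** There is an integer $L\ge1$ such that, at the points near the origin where $g_i$ is positive and not covered,
$$-\partial_yg_i\ge g_i,\qquad \partial_xg_i/\partial_yg_i\to0\ \text{ as }z\to0.\tag{5}$$
If $b$ is odd, (5) holds at all points near the origin where $g_i>0$.

**Proof** The case $i=0$ is clear. Let $i\ge1$ and $g_i>0$, so that $G_i<0$ and $y<Cx^2$.

Fix $C'\ge C$, and consider first the points with $|y|\le C'x^2$ at which $\partial_yG_i>G_i$. There
$$\frac{\partial_yg_i}{g_i}<1-\frac2{2Cx^2-y}\le-\frac1{(2C+C')x^2}.\tag{6}$$
This gives the first part of (5). Suppose the second part failed on this set. Curve selection would then give an arc $y=Y(x)$ in the set, ending at the origin, on which $|\partial_xg_i|\ge\varepsilon|\partial_yg_i|$ for some $\varepsilon>0$. Here $Y$ is a Puiseux series in $|x|$ and $Y=O(x^2)$, so $Y'=O(|x|)$. Also $g_i(x,Y(x))$ is a non-zero Puiseux series, so its derivative is $O(g_i/|x|)$. By the chain rule and (6),
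$$\partial_xg_i=O(g_i/|x|)-Y'\partial_yg_i=O(|x|\,|\partial_yg_i|),$$
which is a contradiction.

Let $b$ be odd. By (iii), only the points with $y<-C'x^2$ remain. Write $g_1=-\prod_k(y-\rho_k(x))$, where the roots are Puiseux series with $\rho_k=O(x^2)$ and $\rho_k'=O(|x|)$. Take $C'$ so large that $|\rho_k|\le|y|/2$ at these points. Logarithmic differentiation gives
$$\partial_yg_1/g_1\le-\frac2{9|y|},\qquad \partial_xg_1/g_1=O(|x|/|y|).$$
These estimates extend to $x=0$ by continuity, and they imply (5).

Let $b$ be even. We show that the remaining points are covered. If $y\le-x^2$, then $g_0\ge|z|^2/2\ge|z|^3$. The others lie in the compact semianalytic set
$$\{|z|\le\delta,\ \ -x^2\le y\le Cx^2,\ \ G_i\le0,\ \ \partial_yG_i\le G_i\}.$$
By (iii), $\max_{j<i}g_j^+$ vanishes on this set at most at the origin. The Łojasiewicz inequality supplies $L$. ∎

**Proof of theorem 1, case III and second part of case II** Form the functions $g_i$ for each of the two arcs, each in its own frame, and take $L$ large enough for both.

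These functions are non-positive on $Z$, by (i) and continuity. Conversely, a point which satisfies both linear constraints $g_0\le0$ lies in the tangent cone of $Z$. If it is near the origin and outside $Z$, it lies between one of the arcs and the tangent ray of that arc, so by (ii) it violates a constraint. The two lists together therefore form a description.

Choose odd integers $M_i$ with $M_0=1$ and $M_i>LM_{i-1}$, and replace each $g_i$ by $g_i^{M_i}$. This is still a description. The gradient of the penalty is now the sum, over both lists, of the terms
$$V_i=k_iM_i(g_i^+)^{2M_i-1}\nabla g_i.$$
Let $z_n\to0$ and $\nabla f_{K_n}(z_n)\to0$, so that this sum tends to $-\nabla f(0)$.

Call a term with $g_i(z_n)>0$ *good* if its arc has odd multiplicity or if $g_i$ is not covered at $z_n$. Let $\Lambda_n$ be the sum of the lengths of the good terms. By (5), each good term has the form $|V_i|(\nu+o(1))$, where $\nu\in N$ is the vector $(0,-1)$ of its frame. In case III all non-zero terms are good, whatever the schedule.

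In case II let the schedule be balanced, and let $V_i$ be a non-zero term which is not good. Take the least $j$ in the same list with $g_j(z_n)\ge|z_n|^L$. Then $j<i$ and $V_j$ is good, so
$$|V_j|\ge k_jg_j^{2M_j}\ge k_j|z_n|^{2LM_j},\qquad |V_i|=O\bigl(k_i|z_n|^{2M_i-1}\bigr).$$
Since $2M_i-1\ge2LM_j+1$ and $k_i/k_j$ is bounded, $|V_i|=o(\Lambda_n)$.

In both cases, then, the gradient of the penalty is within $o(\Lambda_n)$ of a non-negative combination of the two vectors $\nu$, with coefficients adding up to $\Lambda_n$. An interior point of $Z$ has negative inner product with both of these vectors. Since the gradient is bounded, it follows that $\Lambda_n$ is bounded. The distance from the gradient to $N$ therefore tends to zero, and $-\nabla f(0)\in N$. ∎

In summary, near a boundary point, a plane convex set with interior which has an analytic description has one that is proper for equal penalty constants if and only if both boundary arcs have bounded curvature. With the independent constants allowed in [1], it is necessary and sufficient that both arcs also have odd multiplicity. In higher dimensions we have proved only theorem 2, and the corresponding classification remains open.
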